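# Tight Bounds for Portfolios of Robust Cost Colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost coloring, each color class of a vertex-weighted graph is charged a monotone function of its weight. Fukunaga, Halldórsson and Nagamochi showed that a single coloring can be within a factor of 4 of optimal for all concave functions, and within 8 for all sub-additive ones. We determine what is gained by preparing $m$ colorings and choosing among them once the function is known.

With no limit on running time, the best ratio that can be guaranteed on all graphs is exactly $(1+1/m)^{m+1}$ for concave functions, and exactly one more for sub-additive functions. In particular, 8 can be replaced by 5 and by nothing smaller. Beating the limits $e$ and $e+1$ by a constant requires $n^{\Omega(1)}$ colorings in the worst case. These lower bounds hold on chordal graphs with unit weights. On interval graphs with unit weights, one coloring attains the ratios 2 and 3, and improving either by a constant requires $n^{\Omega(1)}$ colorings in the worst case.

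## 1 Introduction

Conflicting jobs must often be assigned to machines before the tariff for the machines is known. An assignment is a coloring of the conflict graph, and a tariff is a function that charges each color class according to its load. Fukunaga, Halldórsson and Nagamochi [7] proved that ignorance of the tariff costs only a constant factor, provided that the tariff offers volume discounts. Their doubling algorithm ACS has ratio 4 for all concave functions at once, and ratio 8 for all sub-additive functions. Their lower bounds are $4/3$ asymptotically and $3/2$ in the absolute sense.

A planner need not commit to a single schedule. She may keep a short list, called a *portfolio*, and use its cheapest member when the tariff is announced. One might expect a long enough list, of a length independent of the graph, to bring the ratio close to 1. We show that it does not, and we find the exact ratio for every length.

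**Our results** Let $\rho_m=(1+1/m)^{m+1}$. The sequence $4,\ 27/8,\ 256/81,\dots$ decreases to $e$. The table lists the best ratios that can be guaranteed.

| Graphs | Colorings | Concave | Sub-additive |
|---|---|---|---|
| all weighted graphs, or chordal graphs with unit weights | $m$ | $\rho_m$ | $\rho_m+1$ |
| interval graphs with unit weights | any fixed $m\ge1$ | $2$ | $3$ |

To get a constant below $e$ or $e+1$ in the first row, or below 2 or 3 in the second, the portfolio must have size $n^{\Omega(1)}$. For unit weights, polynomial size does suffice to get below these four values. Each of them is therefore a threshold at which the required size jumps from constant to polynomial.

The lower bounds need no complexity assumption. The portfolios in the table can be computed in polynomial time on hereditary classes where maximum weight $k$-colorable subgraphs can be found and colored efficiently. These include interval, comparability and co-comparability graphs (see [7]). Elsewhere the upper bounds are existence statements.

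The case $m=1$ shows that ACS has the best possible guarantee over all graphs for both classes of functions, and that its sub-additive ratio is 5. For unit weights, [7] also handles an arbitrary monotone function by splitting the classes of a fixed coloring. The last column of the table gives the exact limits of that method as well. On interval graphs with unit weights, its ratio drops from 8 to 3.

**Some specific cost functions** A *rent-or-buy* function has the form $\min(a,x/b)$ with $a,b>0$. A single coloring that is good for all of these is good for all concave functions. This fails for portfolios: $m$ colorings approximate all rent-or-buy functions within a ratio that tends to 1. Our hard concave functions are sums of rent-or-buy functions on many different scales. Our hard sub-additive functions are sums of maxima of two rent-or-buy functions.

**Related work** We know of no published improvement of the robustness bounds of [7]. Portfolios were studied by Gupta, Moondra and Singh [9] for norm objectives. Among other things, they give a nearly polynomial lower bound on portfolio size for abstract sets of vectors, and a simultaneous 4-approximation for ordered set cover.

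The constants 4 and $e$ are the deterministic and randomized ratios of online bidding. Chrobak, Kenyon, Noga and Young [4] transferred both to incremental medians, and our use of bidding follows theirs in spirit. We need a bound for arbitrary mixtures of $m$ bidding strategies, which we prove here. Angelopoulos and Simon [1] raise the question of bidding with few random bits, and [15] treats uniform mixtures for search on a line.

Our graphs unfold an adversary's game tree, a general method described by Krawczyk and Walczak [11]. We pass from mixtures to portfolios by multiplicative weights [6]. This step parallels Mikkelsen's passage from randomized lower bounds to lower bounds on advice [12].

In the upper bounds, the reduction to rent-or-buy functions is standard [8]. The sub-additive analysis resembles the rounding of Shmoys and Tardos [14]. Splitting the classes of an uncapacitated solution is used, for a known cost function, by Correa and Megow [5].

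**Organization of the paper** Section 2 constructs portfolios. Section 3 proves the matching lower bounds, which are our main results. Section 4 treats arbitrary monotone functions.

### 1.1 Notation

Graphs have $n$ vertices and positive vertex weights $w$. A *$k$-subgraph* is an induced $k$-colorable subgraph, and $\mu_k$ is the largest weight of one.

A *cost function* is a nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. A coloring $C$ costs $f(C)=\sum_{I\in C}f(w(I))$, and $OPT_f$ is the least cost of a coloring. The function $f$ is *sub-additive* if $f(x+y)\le f(x)+f(y)$ for all $x,y$. This implies
$$f(y)\le\lceil y/x\rceil f(x)\qquad(x,y>0),\tag{1.1}$$
which is the definition used in [7]. Our upper bounds use only (1.1), and our hard functions satisfy the stronger condition. The results thus hold under either definition.

A *portfolio* is a set of colorings of one graph. It is *$\rho$-robust* for a class of functions if, for every $f$ in the class, some member $C$ has $f(C)\le\rho\cdot OPT_f$.

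## 2 Portfolios for Concave and Sub-Additive Cost Functions

We distribute one geometric sequence among $m$ runs of the scheme of [7]. Let $\gamma=1+1/m$. For $m=1$, the algorithm below is ACS, apart from the number of colors allowed in the last step.

> **Stagger**$(G,m)$
>
> For $a=0,\dots,m-1$, build a coloring $C_a$ from scratch as follows.
>
> For $j=a,\ a+m,\ a+2m,\dots$, while uncolored vertices remain: find a maximum weight $\lfloor\gamma^j\rfloor$-subgraph of the uncolored vertices, and color it with at most $\lfloor\gamma^j\rfloor$ new colors.

**Theorem 2.1.** *On every weighted graph, the $m$ colorings of Stagger are $\rho_m$-robust for concave functions and $(\rho_m+1)$-robust for sub-additive functions.*

For a coloring $C$ with ordered classes, let $\nu_C(k)$ be the least number of initial classes whose total weight is at least $\mu_k$. Put $\nu_C(0)=0$.

**Lemma 2.2.** *Suppose that for every $k$ the average of $\nu_C(k)$ over a portfolio is at most $\rho k$. Then the portfolio is $\rho$-robust for concave functions and $(\rho+1)$-robust for sub-additive functions.*

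*Proof.* Fix any coloring $X$, with class weights $x_1\ge\dots\ge x_s>0$.

Let $g(x)=\min(x,W)$, and let $k$ be the number of $x_j$ that exceed $W$. Then
$$g(C)\le\nu_C(k)W+w(G)-\mu_k\le\nu_C(k)W+\sum_{j>k}x_j .$$
Since $\rho\ge1$, the average of $g(C)$ is at most $\rho g(X)$. On the finitely many possible class weights, a concave $f$ agrees with a nonnegative combination of such functions $g$, by linear interpolation. Hence the average of $f(C)$ is at most $\rho f(X)$.

Now let $f$ be any cost function, and put $f^*(y)=\min_j\lceil y/x_j\rceil f(x_j)$. Cut $[0,w(G))$ into consecutive half-open intervals $X_1,X_2,\dots$ of lengths $x_1,x_2,\dots$. Cut it also into intervals $Y_1,Y_2,\dots$ whose lengths $y_i$ are the class weights of $C$, in order. Let $X_{j(i)}$ contain the left end of $Y_i$.

If $X_j$ meets $Y_i$, then $j\ge j(i)$, and so
$$f^*(y_i)\le f(x_{j(i)})+y_if(x_j)/x_j .$$
Average this over $j$ with weights $|X_j\cap Y_i|/y_i$, and sum over $i$. With $x_{s+1}=0$, we get
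$$f^*(C)\le f(X)+\sum_if(x_{j(i)})=f(X)+\sum_{k=1}^s|\{i:j(i)\le k\}|\,\bigl(f(x_k)-f(x_{k+1})\bigr).$$
Since $x_1+\dots+x_k\le\mu_k$, at most $\nu_C(k)$ indices $i$ have $j(i)\le k$. Also $\sum_kk(f(x_k)-f(x_{k+1}))=f(X)$. Therefore some member $C$ satisfies
$$f^*(C)\le(\rho+1)f(X).\tag{2.1}$$
If $f$ is sub-additive, then $f\le f^*$ by (1.1). □

*Proof of Theorem 2.1:* Given $k\ge1$, let $j_0\ge0$ be least with $\gamma^{j_0}\ge k$. Then $\gamma^{j_0}<\gamma k$. Each run has exactly one index $j$ in $\{j_0,\dots,j_0+m-1\}$. By the end of that step it has colored weight at least $\mu_k$, because the uncolored part of an optimal $k$-subgraph was a candidate. Thus
$$\sum_a\nu_{C_a}(k)\le\sum_{j=0}^{j_0+m-1}\gamma^j<m\gamma^{j_0+m}<m\rho_mk,$$
and Lemma 2.2 applies. □

**Remark:** With $\gamma=(m+1)^{1/m}$ instead, the run that contains $j_0$ has $\nu_C(k)\le k\gamma/(1-\gamma^{-m})$. A rent-or-buy function involves only one value of $k$. For these functions alone, the ratio is therefore at most $(m+1)^{1+1/m}/m$, which tends to 1.

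**Interval graphs:** Here a better input to Lemma 2.2 comes from combining two known procedures.

**Theorem 2.3.** *For an interval graph with unit weights, one can find in polynomial time a single coloring that is 2-robust for concave functions and 3-robust for sub-additive functions.*

*Proof.* Assume that all endpoints are distinct. The following best-fit rule finds a $k$-subgraph $A_k$ of maximum cardinality [2]. Keep a multiset $E_k$ of $k$ numbers, initially all $-\infty$, and scan the intervals by increasing right endpoint. Accept $[x,y]$ if some member of $E_k$ is less than $x$, and replace the largest such member by $y$.

At all times, $E_{k+1}$ consists of $E_k$ and one extra element. To see this, suppose first that run $k$ accepts an interval and replaces $z$. Then run $k+1$ also accepts, and replaces either $z$ or the extra element; in the latter case $z$ becomes the extra element. If run $k$ rejects, then run $k+1$ can replace only the extra element. It follows that $A_1\subseteq A_2\subseteq\cdots$.

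Order the vertices so that each $A_k$ is a prefix. We form the layers of Kierstead and Trotter [10], as is done for max-coloring in [13]. Put $v$ in layer $j$, for the least $j\ge1$ such that every point of $v$ lies in at most $j-1$ earlier intervals of layers $1,\dots,j$. Then $A_k$ lies in the first $k$ layers, and layer 1 is independent.

An interval $v$ in layer $j\ge2$ has a point that lies in $j-1$ earlier intervals of lower layers. No other interval $u$ of layer $j$ contains this point, since the later of $u$ and $v$ would violate the rule. Among three intervals with a common point, one is covered by the other two. So each layer is triangle-free, and hence 2-colorable. Coloring the layers in order gives $\nu_C(k)\le2k$, and Lemma 2.2 applies. □

**Large portfolios:** For comparison with the lower bounds, we record a standard rounding argument (cf. [3, 9]).

**Proposition 2.4.** *For $0<\epsilon\le1$, every graph with unit weights has a portfolio of size $n^{O(1/\epsilon)}$ that is $(1+\epsilon)$-robust for concave functions and $(2+2\epsilon)$-robust for sub-additive functions.*

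*Proof.* Let $b=1+\epsilon/3$ and $g_W(x)=\min(1,x/W)$. For $W=b^j\in[1,n]$, the values $g_W(C)$ lie in $[1,n]$ and are nonincreasing in $j$. Round them down to powers of $b$. Only $2^{O(\log_bn)}$ sequences arise, and we keep one coloring for each.

Two colorings with the same sequence differ under $g_W$ by a factor of at most $b^2\le1+\epsilon$, for every $W\in[1,n]$. The case $W<1$ is the same as $W=1$, and for $W>n$ all colorings cost the same. Taking nonnegative combinations proves the first claim. The second follows because every sub-additive $f$ has a concave $\hat f$ with $f\le\hat f\le2f$ [7, Lemma 2.3]. □

## 3 Limitations on Portfolios

**Theorem 3.1.** *For every $m\ge1$ and $\epsilon>0$, there is a chordal graph with unit weights on which no portfolio of $m$ colorings is $(\rho_m-\epsilon)$-robust for concave functions, and none is $(\rho_m+1-\epsilon)$-robust for sub-additive functions.*

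**Theorem 3.2.** *For every $\epsilon>0$ there is a $c>0$ such that, for all large $n$, some chordal graph with unit weights and at most $n$ vertices has the following property. Every portfolio that is $(e-\epsilon)$-robust for concave functions, or $(e+1-\epsilon)$-robust for sub-additive functions, has more than $n^c$ members. The same holds for interval graphs with unit weights, with $2-\epsilon$ and $3-\epsilon$ as the two ratios.*

The proofs share three steps. We first build layered graphs on which a random coloring uses too many colors on some level. We then express this excess by cost functions, gaining an additional 1 in the sub-additive case. Finally, we combine many scales, so that a single function is expensive for every member of the portfolio.

### 3.1 Towers

Fix integers $d,L\ge2$. Put $q=d/(d-1)$ and
$$t_i=L\,d^i(d-1)^{L-i}\qquad(1\le i\le L).$$
Thus $t_1\ge L$, and for $i\ge2$ we have $t_i=qt_{i-1}$ and $t_i-t_{i-1}=t_i/d$.

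Given integers $K,r\ge1$, define *towers* $H_1,\dots,H_L$ as follows. Each $H_i$ has a *root clique* $Q$ of $t_iK$ vertices, and $H_1$ has no other vertices. For $i\ge2$, take a family $\mathcal S_i$ of subsets of $Q$ of size $(t_i-t_{i-1})K=|Q|/d$. For each $S\in\mathcal S_i$, add $r$ disjoint copies of $H_{i-1}$, and join all their vertices to all of $S$. We use two types of towers:

- In a *sparse* tower, $\mathcal S_i$ is a partition of $Q$ into $d$ sets.
- In a *full* tower, $\mathcal S_i$ consists of all subsets of the stated size.

Let $F$ be the disjoint union of $D$ copies of $H_L$. Its *level* $V_i$ is the union of the root cliques of all the copies of $H_i$ used in the construction.

**Observation 3.3.** *The graph $F$ is chordal, and it is an interval graph if it is sparse and $d=2$. The set $V_1\cup\dots\cup V_i$ is $t_iK$-colorable, and $|V_{i-1}|\ge r|V_i|$.*

*Proof.* The neighbors of a vertex on its own and higher levels form a clique. Listing the levels in increasing order thus gives a perfect elimination ordering.

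For a sparse tower with $d=2$, represent the two halves of $Q$ by copies of $[0,2]$ and $[1,3]$. Place their subtowers disjointly in $(0,1)$ and $(2,3)$, respectively.

To color $H_i$ with $t_iK$ colors, color $Q$ first, and give each subtower the $t_{i-1}K$ colors that are absent from its set $S$. The first $i$ levels induce disjoint copies of $H_i$. Finally, $|V_{i-1}|/|V_i|=r|\mathcal S_i|/q\ge r$. □

Given a coloring of $F$, an *$\alpha$-cover* is a chain $P_1\subseteq\dots\subseteq P_L$ of sets of colors such that, for each $i$, at most $\alpha|V_i|$ vertices of $V_i$ have a color outside $P_i$. For $c\in P_L$, let $\lambda(c)$ be the least $i$ with $c\in P_i$.

We call $F$ *$(\alpha,m,\rho)$-hard* if, for every probability distribution on at most $m$ $\alpha$-covers, some $i$ satisfies $\mathbf E|P_i|\ge\rho t_iK$. The covers may belong to different colorings. The value $m=\infty$ allows any finite number of covers.

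**Lemma 3.4.** *For all $K,r,D$, the sparse graph $F$ is $(1/L,\infty,\rho)$-hard, where $\rho=q^{d-1}(L-1)/(L+d-1)$.*

*Proof.* Fix a $(1/L)$-cover. Pick a uniformly random copy of $H_L$, then a uniformly random one of its copies of $H_{L-1}$, and so on. Let $Q_L,\dots,Q_1$ be their root cliques. For $c\in P_L$, let $J_c$ be the sum of $1/t_i$ over those $i\ge\lambda(c)$ for which $c$ occurs on $Q_i$. Each $Q_i$ is uniform among the root cliques of level $i$, so
$$\sum_c\mathbf EJ_c\ge L(1-1/L)K=(L-1)K.\tag{3.1}$$

Fix $c$, and write $\lambda=\lambda(c)$. Define $a_\lambda=1$ and $a_i=\max(qa_{i-1},1+a_{i-1})$ for $i>\lambda$. We claim that, given the chosen copy of $H_i$, levels $\lambda,\dots,i$ contribute at most $a_i/t_i$ to $J_c$ in expectation. This is clear for $i=\lambda$. For $i>\lambda$ there are two cases.

- If $c$ does not occur on $Q_i$, the contribution is at most $a_{i-1}/t_{i-1}=qa_{i-1}/t_i$.
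- If it does, then with probability $1/d$ the next subtower is joined to the vertex colored $c$, and so avoids $c$. The contribution is at most $1/t_i+(1-1/d)a_{i-1}/t_{i-1}=(1+a_{i-1})/t_i$.

The sequence $a_i$ runs $1,2,\dots,d,dq,dq^2,\dots$. Hence $a_iq^{\lambda-i}$ is nondecreasing, with final value $dq^{1-d}$. This gives $\mathbf EJ_c\le dq^{1-d}/t_\lambda$. Moreover,
$$\sum_c\frac d{t_{\lambda(c)}}=\sum_{i<L}d\,|P_i|\Bigl(\frac1{t_i}-\frac1{t_{i+1}}\Bigr)+\frac{d|P_L|}{t_L}=\sum_{i<L}\frac{|P_i|}{t_i}+\frac{d|P_L|}{t_L}.$$
By (3.1), the right side is at least $q^{d-1}(L-1)K$. This holds for every cover, and so also in expectation. The coefficients of the terms $|P_i|/t_i$ sum to $L+d-1$, which proves the lemma. □

In full towers, every cover contains a bidding strategy. A *strategy* is a set $Z\subseteq\{1,\dots,L\}$ that contains $L$. Let $\mathrm{pay}_Z(i)$ be the sum of $t_z$ over the elements $z\in Z$, up to and including the first one that is at least $i$.

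**Lemma 3.5.** *Let $F$ be full, and let $h$ be the number of vertices of the full tower $H_L$ with the same $K$ and with $r=1$. If $\alpha<1/h$, then for every $\alpha$-cover there is a strategy $Z$ with $|P_i|\ge K\,\mathrm{pay}_Z(i)$ for all $i$.*

*Proof.* Keep one random copy of $H_L$. Recursively, for each set $S$, keep one of its $r$ subtowers at random. Exactly $h$ vertices remain, and all vertices of a level are equally likely to remain. So the expected number of remaining vertices whose color is outside the set $P_i$ of their level is at most $\alpha h<1$. Fix an outcome with no such vertex.

We show by induction that each remaining copy of $H_i$ has indices $0=z_0<z_1<\dots<z_s=i$, and disjoint sets $U_1,\dots,U_s$ of colors that occur in the copy, such that
$$|U_j|=t_{z_j}K\qquad\text{and}\qquad U_j\subseteq P_{z_{j-1}+1}.$$
For $i=1$, take the colors of the clique.

For $i\ge2$, let $S$ consist of the $(t_i-t_{i-1})K$ vertices of the root clique $Q$ whose colors have the smallest values of $\lambda$. Apply the induction hypothesis to the subtower joined to $S$. The resulting sets $U_j$ avoid the colors of $S$, and all lie in $P=P_{z_{s-1}+1}$.

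- If all colors of $S$ lie in $P$, add them to $U_s$ and raise $z_s$ from $i-1$ to $i$.
- Otherwise, by the choice of $S$, no color of $Q\setminus S$ lies in $P$. Then the sets $U_j$ avoid all colors of $Q$. Put $z_{s+1}=i$, and let $U_{s+1}\subseteq P_i$ be the set of colors of $Q$.

For $H_L$, take $Z=\{z_1,\dots,z_s\}$. The terms of $\mathrm{pay}_Z(i)$ are the $t_{z_j}$ with $z_{j-1}<i$, and the corresponding sets $U_j$ all lie in $P_i$. □

**Lemma 3.6.** *Fix $m$, $d$ and $\rho\ge1$ with $q\rho<\rho_m$, and let $L$ be sufficiently large. Then for all strategies $Z_1,\dots,Z_m$ and every probability vector $p$, some $i$ has $\sum_ap_a\,\mathrm{pay}_{Z_a}(i)\ge\rho t_i$.*

*Proof.* Suppose not. Put $\rho'=q\rho$, fix $\eta>0$ with $1-m\eta>\rho'/\rho_m$, and let $B=\ln(\rho'/\eta)$.

List all pairs $(a,z)$ with $z\in Z_a\setminus\{L\}$ by nondecreasing $z$, and let $\ell$ be their number. Let $c_0=\sum_ap_a\,\mathrm{pay}_{Z_a}(1)$. If the $j$-th pair is $(a,z)$, put $c_j=c_{j-1}+p_at_{z^+}$, where $z^+$ is the successor of $z$ in $Z_a$. Then
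$$c_j\le\sum_{a'}p_{a'}\,\mathrm{pay}_{Z_{a'}}(z+1)\le\rho't_z .$$
Also $t_1\le c_0\le\rho t_1$ and $t_L\le c_\ell\le\rho't_L$. So $T=\ln(c_\ell/c_0)$ is at least $(L-1)\ln q-\ln\rho$, and we may assume that $T>B$.

Consider an $a$ with $p_a\ge\eta$, and write $Z_a=\{z_1<\dots<z_{s+1}=L\}$. Let $j_1,\dots,j_s$ be the positions of its pairs in the list, and let $j_{s+1}=\ell$. Then $c_{j_k}\le\rho't_{z_k}$ for all $k\le s+1$. For $k\le s$, define
$$\delta_k=\ln(c_{j_k}/c_{j_k-1}),\qquad\xi_k=\ln(c_{j_{k+1}}/c_{j_k}).$$
From $c_0\ge p_at_{z_1}\ge\eta c_{j_1}/\rho'$ we get $\sum_k\xi_k\ge T-B>0$. Put $\theta_a=\sum_k\delta_k/(T-B)$. Then some $k$ has $\delta_k\le\theta_a\xi_k$. For this $k$,
$$p_a=\frac{c_{j_k}-c_{j_k-1}}{t_{z_{k+1}}}\le\rho'\,\frac{c_{j_k}-c_{j_k-1}}{c_{j_{k+1}}}=\rho'(1-e^{-\delta_k})e^{-\xi_k}\le\rho'\psi(\theta_a),$$
where
$$\psi(\theta)=\max_{0<u\le1}u(1-u^\theta)=\theta(1+\theta)^{-1-1/\theta},\qquad\psi(0)=0 .$$
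The derivative of $\psi$ is the product of $(1+\theta)^{-1-1/\theta}$ and $\ln(1+\theta)/\theta$. Both are positive and decreasing, so $\psi$ is increasing and concave.

Set $\theta_a=0$ when $p_a<\eta$. Different values of $a$ occupy different positions in the list, so $\sum_a\theta_a\le T/(T-B)$. By concavity,
$$1-m\eta\le\rho'\sum_a\psi(\theta_a)\le\rho'm\,\psi\Bigl(\frac T{m(T-B)}\Bigr).$$
As $L\to\infty$, the right side tends to $\rho'm\psi(1/m)=\rho'/\rho_m$, uniformly in the strategies and in $p$. This contradicts the choice of $\eta$. □

### 3.2 From colors to costs

All weights are now 1. Let $M=5L(L+1)$. Let $1/\alpha$ be an integer, and take $r=1+LM/\alpha$. Put
$$\beta=t_1t_2\cdots t_L\,|F|/K .$$
Since $K$ divides $|F|$, the number $\beta$ is a multiple of every $t_i$. Also $K\beta\ge L^2|F|$.

A *block* is the disjoint union of $F$ and $\beta$ cliques of size $K$. We call these cliques the *ballast*. With $s_i=\alpha|V_i|/M$, define the rent-or-buy functions
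$$g_0(x)=\min\Bigl(\frac1K,\frac x{K\beta}\Bigr),\qquad g_i(x)=\min\Bigl(\frac1{t_iK},\frac x{s_i}\Bigr)\quad(1\le i\le L).$$

Let $\sigma=0$ in the concave case and $\sigma=1$ in the sub-additive case. The block has $L+1$ *tests*:
$$\varphi_0(x)=\min\Bigl(\frac1K,\frac{Lx}{K\beta}\Bigr),\qquad\varphi_i=\begin{cases}g_i&\text{if }\sigma=0,\\ \max(g_0,g_i)&\text{if }\sigma=1.\end{cases}$$
A maximum of sub-additive functions is sub-additive. Every test satisfies
$$\varphi(x)\le\min(1/K,\ x/s_L).\tag{3.2}$$

The ballast is the source of the additional 1. A coloring designed for $\varphi_i$ spreads the ballast evenly over classes that it pays for anyway. The test $\varphi_0$ prevents a robust coloring from doing so.

**Lemma 3.7.** *For each test $\varphi$, the block has a coloring $X$ with at most $2t_LK$ classes and $\varphi(X)\le1+2/L$.*

*Proof.* For $\varphi_0$, color the ballast with $K$ colors, at cost at most 1. Color $F$ with $t_LK$ other colors, at cost at most $L|F|/(K\beta)\le1/L$.

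For $\varphi_i$ with $i\ge1$, color $V_1\cup\dots\cup V_i$ with $t_iK$ colors. Split the ballast into $t_iK$ independent sets of size $\beta/t_i$, and add one to each class. On these classes, $g_0\ge1/(t_iK)\ge g_i$. Color the higher levels with at most $t_LK$ new colors. They contain at most $|V_i|/(r-1)=s_i/L$ vertices. Hence
$$\varphi_i(X)\le g_0(X)+\frac1L\le\frac{K\beta+|F|}{K\beta}+\frac1L\le1+\frac2L.\qquad\square$$

**Lemma 3.8.** *Let $F$ be $(\alpha,m,\rho)$-hard, with $0<\rho\le4$. For every distribution on at most $m$ colorings $C$ of the block, some test satisfies*
$$\mathbf E\min(M,\varphi(C))\ge\rho+\sigma-10/L .$$

*Proof.* We may assume that this expectation is at most 5 for every test. Let $\mathcal A$ be the event that $\varphi(C)\le M$ for all tests. By Markov's inequality, $\Pr[\mathcal A]\ge1-5(L+1)/M=1-1/L$.

For $C$ in $\mathcal A$, let $P_i$ be the set of colors whose classes have size at least $s_i/(t_iK)$. These sets form a chain. Since $g_i(C)\le M$, the classes outside $P_i$ have total size at most $Ms_i=\alpha|V_i|$. So the chain is an $\alpha$-cover. Also $g_i(C)\ge|P_i|/(t_iK)$. By hardness, some $i\ge1$ has $\mathbf E[g_i(C)\mid\mathcal A]\ge\rho$.

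We claim that every coloring satisfies
$$\varphi_i(C)\ge\sigma+g_i(C)-\varphi_0(C)/L.\tag{3.3}$$
This is trivial for $\sigma=0$. For $\sigma=1$, write $\varphi_i=g_0+g_i-\min(g_0,g_i)$. As $t_i\ge L$, we have $\min(g_0,g_i)\le\varphi_0/L$ pointwise. A class with $y$ ballast vertices has $y\le\beta$, so it costs at least $y/(K\beta)$ under $g_0$. Thus $g_0(C)\ge1$, and (3.3) follows.

Integrating (3.3) over $\mathcal A$ gives
$$\mathbf E\min(M,\varphi_i(C))\ge(1-1/L)(\rho+\sigma)-5/L\ge\rho+\sigma-10/L.\qquad\square$$

### 3.3 Combining scales

Lemma 3.8 bounds the average cost of a portfolio. We must bound the cost of its best member.

**Lemma 3.9.** *Fix $d$, $L$, $m$, $\rho\in(0,4]$ and a type of tower. Suppose that for each $K$ there is an $\alpha_K$, the reciprocal of an integer, such that $F$ is $(\alpha_K,m,\rho)$-hard for all $r$ and $D$.*

*Then for each $N\ge1$ there is a disjoint union $G$ of $N$ blocks with the following property. No portfolio of size at most $\min\bigl(m,\exp(N/(LM)^2)\bigr)$ is $(\rho-27/L)$-robust for concave functions, or $(\rho+1-27/L)$-robust for sub-additive functions.*

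*If the towers are sparse and $\alpha_K=1/L$, then $G$ has $2^{O(N)}$ vertices, where the implied constant depends only on $d$ and $L$.*

*Proof.* Let $R=1+L(2t_L+1)$. Block $b$, for $b=1,\dots,N$, uses $K=R^b$, $\alpha=\alpha_K$ and $D=D_b$. Write $n_b$ for its number of vertices and $s^{(b)}$ for its value of $s_L$. Both are proportional to $D_b$, and $s^{(b)}\le n_b$. Set $D_N=1$. For $b=N-1,\dots,1$, let $D_b$ be least such that $s^{(b)}\ge Rn_{b+1}$.

*The size.* In the sparse case with $\alpha_K=1/L$, all blocks have the same $r$. So $s^{(b)}=\kappa D_bR^b$ and $n_b=\kappa's^{(b)}$, where $\kappa$ and $\kappa'$ depend only on $d$ and $L$. Thus $n_N=\kappa\kappa'R^N$, and the minimality of $D_b$ gives $n_b\le\kappa'Rn_{b+1}+\kappa\kappa'R^N$. The total is $2^{O(N)}$.

*The optimum.* Choose any test $f_b$ of each block $b$, and let $f=\sum_bf_b$. This function is concave if $\sigma=0$ and sub-additive if $\sigma=1$. Let $X_b$ be the coloring that Lemma 3.7 gives for $f_b$, and use disjoint colors in different blocks. By (3.2),
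$$f_b(X_{b'})\le2t_LR^{b'-b}\quad(b'<b),\qquad f_b(X_{b'})\le n_{b'}/s^{(b)}\le R^{b-b'}\quad(b'>b).$$
For fixed $b$, these terms sum to at most $(2t_L+1)/(R-1)=1/L$. Hence, for every choice of tests,
$$OPT_f\le N(1+3/L).\tag{3.4}$$

*The choice of tests.* Let $\mathcal P$ be a portfolio of the stated size, and let $\eta=1/(LM^2)$. We choose $f_1,\dots,f_N$ in turn. Let $C|_b$ be the restriction of $C$ to block $b$, and put
$$u_b(C)=\min\bigl(M,f_b(C|_b)\bigr),\qquad\Phi_b=\sum_{C\in\mathcal P}\exp\Bigl(-\eta\sum_{b'\le b}u_{b'}(C)\Bigr).$$
At step $b$, give each $C$ a probability proportional to its term in $\Phi_{b-1}$. Lemma 3.8 provides a test $f_b$ with $\mathbf Eu_b\ge\rho+\sigma-10/L$. Since $e^{-x}\le1-x+x^2$ for $x\ge0$,
$$\Phi_b/\Phi_{b-1}\le1-\eta\,\mathbf Eu_b+\eta^2M^2\le\exp\bigl(-\eta(\rho+\sigma-11/L)\bigr).$$
We have $\Phi_0=|\mathcal P|$, and each term of $\Phi_N$ is at most $\Phi_N$. By monotonicity, $f_b(C)\ge f_b(C|_b)$. So every $C\in\mathcal P$ satisfies
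$$f(C)\ge\sum_bu_b(C)\ge N\Bigl(\rho+\sigma-\frac{11}L\Bigr)-\frac{\ln|\mathcal P|}\eta\ge N\Bigl(\rho+\sigma-\frac{12}L\Bigr).$$
As $\rho+\sigma\le5$, the last expression exceeds $(\rho+\sigma-27/L)\,N(1+3/L)$. Comparison with (3.4) completes the proof. □

Disjoint unions of blocks are chordal, by Observation 3.3. They are interval graphs when the towers are sparse and $d=2$.

*Proof of Theorem 3.1:* Assume $\epsilon<1$, and let $\rho=\rho_m-\epsilon/2$. Choose $d$ with $q\rho<\rho_m$. Then choose $L\ge54/\epsilon$ large enough for Lemma 3.6. By Lemmas 3.5 and 3.6, full towers satisfy the hypothesis of Lemma 3.9 with $\alpha_K=1/(h+1)$; note that $h$ does not depend on $r$ or $D$. Apply that lemma with any $N>(LM)^2\ln m$. □

*Proof of Theorem 3.2:* The quantity $q^{d-1}=(1+\frac1{d-1})^{d-1}$ equals 2 for $d=2$, and tends to $e$ as $d$ grows. Take $d=2$ for interval graphs. For chordal graphs, take $d$ with $q^{d-1}\ge e-\epsilon/2$. Choose $L$ so large that the value $\rho$ of Lemma 3.4 satisfies $\rho-27/L\ge q^{d-1}-\epsilon/2$.

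Apply Lemma 3.9 to sparse towers with $m=\infty$. We can take $N=\Omega(\log n)$ and still have at most $n$ vertices. A portfolio with the stated ratio then has more than $\exp(N/(LM)^2)\ge n^c$ members, where $c>0$ depends only on $\epsilon$. □

## 4 Arbitrary Monotone Cost Functions

No coloring approximates all monotone functions within a constant, so [7] allows classes to be split once the function is known. Call a portfolio *$\rho$-robust up to refinement* if, for every cost function $f$, the classes of some member can be split to give a coloring of cost at most $\rho\cdot OPT_f$.

**Corollary 4.1.** *For unit weights, the best ratio up to refinement that $m$ colorings can guarantee is $\rho_m+1$ on general graphs and on chordal graphs, and 3 on interval graphs. For fixed $\epsilon>0$, ratio $e+1-\epsilon$ on chordal graphs, or $3-\epsilon$ on interval graphs, requires $n^{\Omega(1)}$ colorings in the worst case.*

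*Proof.* Inequality (2.1) holds for every cost function. A class of $y$ vertices can be split into $\lceil y/x_j\rceil$ classes of at most $x_j$ vertices each. So $C$ has a refinement of cost at most $f^*(C)$, and the portfolios of Theorems 2.1 and 2.3 give the upper bounds.

Splitting a class never lowers a sub-additive cost. The lower bounds therefore follow from Theorems 3.1 and 3.2. □

A suitable refinement is found in polynomial time by trying every piece size for every class.

## 5 Conclusions

Our results leave the following questions unanswered.

- What is the best sub-additive ratio of a single coloring on interval graphs with arbitrary weights? We have shown that it lies between 3 and 5.
- Is $\rho_m$ also optimal on comparability graphs, where Stagger runs in polynomial time?
- Can the ratios $\rho_m$ and $\rho_m+1$ be reached in polynomial time on perfect graphs, for every $m$?
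- How many colorings does ratio exactly $e$ require for concave functions? The number is unbounded by Theorem 3.1, and at most polynomial for unit weights by Proposition 2.4.

## References

[1] S. Angelopoulos and B. Simon. Learning-augmented online bidding in stochastic settings. arXiv:2510.25582.

[2] M. C. Carlisle and E. L. Lloyd. On the $k$-coloring of intervals. *Discrete Applied Mathematics* 59, 1995.

[3] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.

[4] M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.

[5] J. R. Correa and N. Megow. Clique partitioning with value-monotone submodular cost. *Discrete Optimization* 15, 2015.

[6] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 1999.

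[7] T. Fukunaga, M. M. Halldórsson and H. Nagamochi. Robust cost colorings. *SODA*, 2008.

[8] A. Goel and D. Estrin. Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk. *SODA*, 2003.

[9] S. Gupta, J. Moondra and M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

[10] H. A. Kierstead and W. T. Trotter. An extremal problem in recursive combinatorics. *Congressus Numerantium* 33, 1981.

[11] T. Krawczyk and B. Walczak. On-line approach to off-line coloring problems on graphs with geometric representations. arXiv:1402.2437.

[12] J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. arXiv:1511.05886.

[13] S. V. Pemmaraju, R. Raman and K. Varadarajan. Buffer minimization using max-coloring. *SODA*, 2004.

[14] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62, 1993.

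[15] A time-randomness trade-off for search on a line. arXiv:2612.17040.
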